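# Efficient and nearly root-$n$ least-squares estimators of the Weibull tail-coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study least-squares estimation of a Weibull tail-coefficient in the exponential regression model of Diebolt, Gardes, Girard and Guillou. We show that the model holds in total variation for every intermediate sequence. We find the limit law of the least-squares estimator, with any fixed number of regressors, under a von Mises condition alone. This extends and corrects their normality theorem. When the slowly varying part is a convergent series in a possibly unknown power, a penalized estimator has a centred normal limit at rate $n^{1/2-o(1)}$. Over a given class of such tails, it attains the minimax risk with the exact constant.*

## 1. Introduction

Consider independent observations $X_1,\dots,X_n$ from a distribution function $F$, ranked as $X_{1,n}\le\dots\le X_{n,n}$. We wish to estimate the coefficient $\theta>0$ in
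$$1-F(x)=e^{-H(x)},\qquad H^{-1}(t)=t^\theta\ell(t),\tag{1}$$
where $\ell$ is slowly varying. A sequence $k=k_n$ is intermediate if $k\to\infty$ and $k/n\to0$. We write
$$N=\log n,\qquad t_j=\log(n/j),\qquad L=t_k,\qquad Z_j=jt_j\log\frac{X_{n-j+1,n}}{X_{n-j,n}}.$$

The bias is usually described by the following second-order condition.

**Assumption $(R_\ell(b,\rho))$.** *There are $\rho<0$ and a function $b\to0$ such that, for each $A>1$, $\log(\ell(\lambda t)/\ell(t))\sim b(t)\int_1^\lambda s^{\rho-1}ds$ as $t\to\infty$, uniformly in $\lambda\in(1,A]$.*

Diebolt, Gardes, Girard and Guillou [7] adapted the Pareto-type regression models of [3, 9] to the $Z_j$. Their estimator $\widehat\theta_n$ is the intercept in the least-squares (LS) regression of $Z_j$ on $L/t_j$, $j\le k$. Their Theorem 3 assumes $(R_\ell(b,\rho))$, $t|b(t)|\to\infty$ and $\sqrt k\,b(L)/L\to\Lambda$. If $\Lambda=0$, it also assumes $\log^2k=o(L)$ and $\sqrt k/L\to\infty$. It asserts that
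$$\frac{\sqrt k}{L}(\widehat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,\theta^2).\tag{2}$$
Hill-type, kernel and generalized-mean estimators are studied in [10, 11, 12, 15], and local lower bounds in [2]. Under a second-order condition, the published limit theorems known to us give, like (2), a rate of order at most $1/|b(L)|$, which is logarithmic in $n$.

We improve on (2) in three ways.

* Theorem 2 gives the limit law for every intermediate sequence, under a weaker assumption on $F$, with a necessary and sufficient condition for (2). It shows that (2) needs correcting: under the stated hypotheses the limit can have a non-zero mean, and $\widehat\theta_n$ can even be inconsistent.
* With more regressors, any prescribed power of $\log n$ is attained for Gamma and centred absolute Gaussian distributions.
* If $\ell$ is a convergent power series in $t^{-\beta}$, a penalized LS estimator has a centred normal limit at rate $n^{1/2-o(1)}$, even for unknown $\beta$. On a given ball of such series, the optimal rate is $\sqrt n\exp\{-\Theta((\log n)^{2/(2+\beta)})\}$, and this estimator is asymptotically minimax among all estimators, constant included.

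Several of our tools have precedents. Variational approximations for order statistics are treated in [16]. Cancelling several bias terms is a form of Richardson extrapolation, and a ridge penalty was used for Pareto-type tails in [4]. LS and Hilbert space extrapolation of analytic functions is studied in [1, 5, 14], and efficiency over analytic classes in Gaussian noise in [13]. Our lower bound uses a hardest one-dimensional subfamily, as in [8].

Section 2 treats the regression model and Section 3 the estimators. Section 4 discusses the scope of the results. Proofs are in Section 5 and examples in the Appendix.

## 2. Exponential regression model

Put $g=\log H^{-1}$ and $h(t)=tg'(t)=\theta+\varepsilon(t)$, so that $\varepsilon(t)=t\ell'(t)/\ell(t)$.

**Assumption (V).** *For some $\kappa>0$, $g$ is locally absolutely continuous on $[\kappa,\infty)$, and $\varepsilon(t)\to0$.*

**Assumption (V′).** *In addition, $h$ is locally absolutely continuous on $[\kappa,\infty)$, and $h$, $1/h$ and $th'(t)$ are bounded there.*

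Condition (V) is weaker than $(R_\ell(b,\rho))$. Indeed, the latter gives $|\log(\ell(\lambda t)/\ell(t))|\le2|b(t)|\log\lambda$ for large $t$ and $1<\lambda\le2$. Hence $g$ is locally Lipschitz and $|\varepsilon|\le2|b|$.

Let $f_1,\dots,f_k$ be independent standard exponential variables, independent of $X_{n-k,n}$. Denote by $\mathrm{TV}_n$ the total variation distance between the laws of
$$(X_{n-k,n},Z_1,\dots,Z_k)\quad\text{and}\quad(X_{n-k,n},h(t_1)f_1,\dots,h(t_k)f_k).$$

**Theorem 1.** *Suppose (V′) holds, let $k$ be any intermediate sequence, and put $v_n=1/L-1/N$. Then $\mathrm{TV}_n=O(\sqrt{v_n})$. If moreover $th'(t)\to0$, then*
$$\mathrm{TV}_n\sim\sqrt{v_n/(2\pi)}.$$

Thus, on a suitable probability space, the equalities $Z_j=h(t_j)f_j$ hold for all $j\le k$ with probability tending to one. By comparison, Theorem 1 of [7] has an additive remainder and requires $\log k=o(\log n)$.

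## 3. Bias-reduced estimates of $\theta$ and adaptive selection of the exponent

### 3.1 Finitely many regressors

Fix negative numbers $\rho_1,\dots,\rho_m$, not necessarily distinct, and set
$$P(z)=\prod_{i=1}^m(1-z/\rho_i),\qquad\varpi=\prod_{i=1}^m|\rho_i|,\qquad D=t\frac d{dt}.$$
Regress $Z_j$, $j\le k$, on a constant and the $m$ variables $t_j^{\rho_i}\log^pt_j$, where $p\ge0$ is less than the multiplicity of $\rho_i$. Write the LS intercept as $\widehat\theta_n^P=\sum_jw_jZ_j$. The choice $P(z)=1+z$ gives $\widehat\theta_n$.

**Theorem 2.** *Suppose (V) holds. For every intermediate sequence,*
$$\frac{\sqrt k}{L^m}\bigl(\widehat\theta_n^P-\theta-B_n\bigr)\xrightarrow{d}\mathcal N\Bigl(0,\frac{\theta^2}{\varpi^2}\Bigr),\qquad B_n=\sum_{j=1}^kw_j\,jt_j\log\frac{\ell(t_j)}{\ell(t_{j+1})}.$$
*In particular, $B_n$ can be omitted if and only if $\sqrt kL^{-m}B_n\to0$. Under (V′), $B_n$ can be replaced by $B_n^*=\sum_jw_j\varepsilon(t_j)$.*

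**Corollary 1.** *Suppose also that $\varepsilon$ is $C^m$ and that $D^r\varepsilon/b\to\rho^r$ for $0\le r\le m$, where $\rho\le0$. If $\sqrt kL^{-m}b(L)\to\Lambda$, then*
$$\sqrt kL^{-m}(\widehat\theta_n^P-\theta)\xrightarrow{d}\mathcal N\bigl(P(\rho)\Lambda,\theta^2/\varpi^2\bigr).$$

For smooth tails, the mean in (2) should therefore be $(1+\rho)\Lambda$. It equals $\Lambda/2$ for the distribution $\mathcal D(1,0.5)$ simulated in [7]. Without the condition on $D\varepsilon$, (2) can fail even when $\rho=-1$.

**Corollary 2.** *Let $h(t)=1+(\log t+\sin(t+\varphi))/t$ for $t\ge2$. Then $(R_\ell(b,-1))$ holds with $b(t)=(\log t)/t$. For every intermediate sequence with $\sqrt k/L\to\infty$,*
$$\widehat\theta_n-\theta=-\tfrac12\sin(L+\varphi)+o_{\mathbb P}(1).$$

Every sequence allowed in (2) thus gives an inconsistent estimator for $\varphi=0$ or for $\varphi=\pi/2$. The gap in [7] is that a remainder $o_{\mathbb P}(b(L))$ is carried unchanged through weights with $\sum|w_j|\asymp L$.

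**Corollary 3.** *Let $F$ be a Gamma or centred absolute Gaussian distribution, and let $q\ge1$ be an integer. Take $P(z)=\prod_{i=1}^q(1+z/i)^{i+1}$, of degree $m$, and $k=\lfloor N^{2(m+q)}\rfloor$. Then*
$$(\log n)^q(\widehat\theta_n^P-\theta)\xrightarrow{d}\mathcal N(0,\theta^2/\varpi^2).$$

### 3.2 Infinitely many regressors

**Assumption $(A_\beta)$.** *Condition (V) holds, $\beta>0$, and $h(t)=\theta+\sum_{l\ge1}c_lt^{-l\beta}$ for large $t$, the series being convergent.*

Let $\mathbb H$ be the Hilbert space of real power series $\phi(y)=\sum_{i\ge0}a_iy^i$ with $\|\phi\|^2=\sum a_i^2<\infty$. For $0<\tau<L$, put $y(t)=(\tau/t)^\beta$ and $y_j=y(t_j)$. Define
$$\widehat\theta_n^*=\widehat\phi(0),\qquad\widehat\phi=\arg\min_{\phi\in\mathbb H}\Bigl\{\sum_{j=1}^k(Z_j-\phi(y_j))^2+\|\phi\|^2\Bigr\}.$$
Explicitly, $\widehat\theta_n^*=\sum_jw_jZ_j$, where now $w=(\mathbf I+\mathbf Q)^{-1}\mathbf 1$ and $\mathbf Q_{ij}=1/(1-y_iy_j)$. We set
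$$\sigma_n^2=\sum_{j=1}^kw_j^2,\qquad K=L^{\beta/(2+\beta)}N^{2/(2+\beta)}.$$

For $0<\tau<\kappa$ and $M>1$, let $\mathcal F=\mathcal F(\beta,\tau,\kappa,M)$ be the set of distributions that satisfy (V) with this $\kappa$ and
$$h(t)=\phi(y(t))\ge1/M\quad(t\ge\kappa),\qquad\text{for some }\|\phi\|\le M.$$
The quantiles $H^{-1}(t)$ with $t<\kappa$ are unrestricted.

**Theorem 3.** *Consider either of the following situations.*

*(i) $(A_\beta)$ holds, $L\to\infty$, $L=o(N)$ and $\tau=L/2$.*

*(ii) $F\in\mathcal F(\beta,\tau,\kappa,M)$ and $k=\lfloor ne^{-\kappa}-n^{3/5}\rfloor$.*

*Then, for some constants $c,C>0$ and all large $n$,*
$$n^{-1/2}e^{cK}\le\sigma_n\le n^{-1/2}e^{CK},$$
*so that $\sigma_n=n^{-1/2+o(1)}$. Moreover,*
$$\frac{\widehat\theta_n^*-\theta}{\theta\sigma_n}\xrightarrow{d}\mathcal N(0,1).\tag{3}$$
*In case (ii), $K\asymp(\log n)^{2/(2+\beta)}$ and (3) is uniform over $\mathcal F$.*

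Case (i) requires no knowledge of where the series converges. In case (ii), neither the rate nor the variance can be improved.

**Theorem 4.** *Let $\mathcal L\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. With $\sigma_n$ as in Theorem 3(ii),*
$$\lim_{n\to\infty}\ \inf_{\widetilde\theta_n}\ \sup_{F\in\mathcal F}\ \mathbb E_F\,\mathcal L\Bigl(\frac{\widetilde\theta_n-\theta}{\theta\sigma_n}\Bigr)=\int\mathcal L\,d\mathcal N(0,1),$$
*where the infimum is over all estimators based on the whole sample. The estimator $\widehat\theta_n^*$ attains this limit.*

### 3.3 Selection of $\beta$

If $c_1\ne0$, then $\beta=-\rho$, which is usually unknown. Suppose that only a lower bound $\beta_0>0$ is available. We select $\beta$ from quantiles whose levels are spread on the scale of $\log t$; such levels are also used in [6]. Put $s_0=(\log N)/8$ and
$$\widehat g(t)=\log X_{n-\lceil ne^{-t}\rceil+1,n},\qquad\widehat r(s)=\widehat g(e^{s+1})-\widehat g(e^s).$$
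Let $\widetilde\beta$ be the smallest minimizer over $\beta'\in[\beta_0,2\beta_0]$ of
$$\inf_{\|\phi\|\le N}\ \sup_{2s_0\le s\le4s_0}\bigl|\widehat r(s)-\phi\bigl(e^{-\beta'(s-s_0)}\bigr)\bigr|.$$

**Theorem 5.** *Suppose $(A_\beta)$ holds for some $\beta\ge\beta_0$. Let $L/N\to0$, $(L\log N)/N\to\infty$ and $\tau=L/2$. Compute $\widehat\theta_n^*$ and $\sigma_n$ with $\widetilde\beta$ in place of $\beta$. Then (3) holds and $\sigma_n=n^{-1/2+o(1)}$.*

## 4. Concluding remarks

Since $\sigma_n$ is computable, Theorems 3 and 5 give asymptotic confidence intervals $\widehat\theta_n^*(1\pm z\sigma_n)$ of length $n^{-1/2+o(1)}$. They cover the whole family $\mathcal D(\alpha,\beta)$ of [7], for which $\widehat\theta_n$ has a bias of order $L^{-\beta}$.

Gaussian tails and non-exponential Gamma tails contain logarithmic terms and do not satisfy $(A_\beta)$. For them we prove only the rates of Corollary 3. Efficiency is established when $\beta$, $\tau$ and $\kappa$ are given, and is not claimed in Theorem 5. All results are asymptotic, and we have not studied small samples.

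## 5. Proofs of our results

Below, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large.

### 5.1 Preliminary lemmas

By Rényi's representation we may write $X_{n-j+1,n}=H^{-1}(T_j)$, where $T_j=\sum_{i=j}^nf_i/i$ and the $f_i$ are independent standard exponentials. Put $\Delta_j=|T_j-t_j|+|T_{j+1}-t_j|$. Since $|\mathbb ET_j-t_j|\le1/j$, Rosenthal's inequality gives the $L^p$ bounds
$$\|\Delta_j\|_p\le C_p\,j^{-1/2}\qquad(p\ge1).\tag{4}$$
Comparison with an integral gives
$$\sum_{j:\,t_j\ge A}\frac1{jt_j^2}\le\frac CA\qquad(A\ge\kappa).\tag{5}$$

Under (V′), let $\widetilde g$ be the $C^1$ function that equals $g$ on $[\kappa,\infty)$ and is affine on $[0,\kappa]$. Define
$$\psi=\log\widetilde g',\qquad\delta_j(x)=\psi(T_{j+1}+x/j)-\psi(t_j),\qquad G_j(x)=\int_0^xe^{\delta_j(s)}ds.$$
If $L\ge\kappa$ and $T_{k+1}\ge\kappa$, a change of variable shows that
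$$Z_j=h(t_j)G_j(f_j)\qquad(j\le k).\tag{6}$$

**Lemma 1.** *Suppose (V′) holds and $L\ge\kappa$. For $j\le k$ and $0\le x\le f_j$,*
$$e^{|\delta_j(x)|}\le(1+\Delta_j)^C,\qquad|\delta_j(x)|\le\frac{C\Delta_j(1+\Delta_j)}{t_j},\qquad|\delta_j(x)-\delta_j(0)|\le\frac{Cf_j(1+\Delta_j)}{jt_j}.$$
*Consequently, $\|G_j(f_j)-f_j\|_2\le C/(\sqrt j\,t_j)$.*

**Proof.** We have $|\psi'(s)|\le C/(1+s)$. Hence, for $s,t\ge0$,
$$|\psi(s)-\psi(t)|\le C\log(1+|s-t|),\qquad|\psi'(s)|\le C\,\frac{1+|s-t|}{1+t}.$$
Taking $t=t_j$ gives the three bounds. The last assertion follows from (4) and Hölder's inequality. ∎

**Lemma 2.** *Suppose (V′) holds, $L\ge\kappa$ and $\mathbb P(T_{k+1}\ge\kappa)\to1$. Let $w_j$ be deterministic weights and $\sigma^2=\sum w_j^2$. Assume that $\max|w_j|=o(\sigma)$ and that $\sum_{t_j\le A}w_j^2=o(\sigma^2)$ for each $A$. Then*
$$\sigma^{-1}\sum_jw_j(Z_j-h(t_j))=\theta\sigma^{-1}\sum_jw_j(f_j-1)+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N(0,\theta^2).$$
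*The remainder is uniform over each class $\mathcal F$.*

**Proof.** Split the sums at $t_j=A$. By Lemma 1, (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\Bigl|\sum_jw_jh(t_j)(G_j(f_j)-f_j)\Bigr|\le o(\sigma)+C\sigma A^{-1/2}.$$
The variance of $\sum_jw_j\varepsilon(t_j)(f_j-1)$ is at most $o(\sigma^2)+\sigma^2\sup_{t>A}\varepsilon(t)^2$. Let $A\to\infty$, and use (6) and Lindeberg's theorem. On $\mathcal F$, the bounds in (V′) and the convergence $\varepsilon\to0$ are uniform. ∎

The next lemma concerns the weights of Section 3.1. Put $u_j=t_j-L=\log(k/j)$. We use the following fact about Riemann sums: if continuous functions $\chi_n$ converge locally uniformly to $\chi$ under a common polynomial bound, then $k^{-1}\sum_j\chi_n(u_j)\to\int_0^\infty\chi(u)e^{-u}du$.

**Lemma 3.** *Let $k$ be intermediate.*

*(a) We have $w_j=L^mW_n(u_j)/(\varpi k)$, where $|W_n(u)|+|W_n'(u)|\le C(1+u)^{m+1}$. The functions $W_n$ converge locally uniformly to the orthonormal Laguerre polynomial $W$ of degree $m$ with positive leading coefficient. In particular, $\sum w_j^2\sim L^{2m}/(\varpi^2k)$ and $\sum|w_j|\asymp L^m$.*

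*(b) Let $\chi_n,\chi\in C^m[1,\infty)$. Suppose $\chi_n^{(r)}\to\chi^{(r)}$ locally uniformly for $r\le m$, and $|\chi_n^{(m)}(x)|\le Cx$. Then $\sum_jw_j\chi_n(t_j/L)\to(P(D)\chi)(1)$.*

**Proof.** The regression space is the solution space of $DP(D)\phi=0$. It is invariant under dilations, and the intercept of $\phi$ is the constant $P(D)\phi$.

Choose the basis $\phi_0,\dots,\phi_m$ with $\phi_r^{(i)}(1)=r!\,\mathbf 1_{i=r}$ for $i\le m$, and put $q_r(u)=L^r\phi_r(1+u/L)$. The derivatives of $\phi_r$ are bounded on $[1,\infty)$, so Taylor's formula gives
$$|q_r(u)-u^r|\le Cu^{m+1}/L,\qquad|q_r'(u)-ru^{r-1}|\le Cu^m/L.$$
The matrix $\mathbf G_n=(k^{-1}\sum_jq_r(u_j)q_s(u_j))_{r,s}$ therefore tends to the invertible moment matrix $((r+s)!)_{r,s}$. With $\alpha_r=P(D)\phi_r$, the normal equations give the stated form of $w_j$, where
$$W_n=\varpi\sum_{r,s}L^{r-m}\alpha_r(\mathbf G_n^{-1})_{rs}\,q_s.$$
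Since $\alpha_m=m!/\varpi$, the limit is a polynomial of degree at most $m$ with $\int W(u)u^re^{-u}du=m!\,\mathbf 1_{r=m}$ for $r\le m$. These relations characterize the Laguerre polynomial, which proves (a).

For (b), let $\bar\chi_n=\sum_r\chi_n^{(r)}(1)\phi_r/r!$. Then $\sum_jw_j\bar\chi_n(t_j/L)=(P(D)\chi_n)(1)$. By Taylor's formula, $L^m(\chi_n-\bar\chi_n)(1+u/L)$ tends to zero locally uniformly and is bounded by $C(1+u)^{m+1}$. By (a), its contribution tends to zero. ∎

We now turn to the weights of Section 3.2. In the next two lemmas we assume that $L\ge c$ and $L=o(N)$, and that $\gamma=y(L)$ stays in a compact subset of $(0,1)$. The estimates are uniform for $\beta$ in compact subsets of $(0,\infty)$. Put
$$\nu=(L/K)^\beta=(K/N)^2,\qquad J_0=[\gamma\nu,\gamma]=y([L,K]),\qquad J=[0,\gamma(1+\nu)].$$
Note that $\nu\to0$ and $\log N=o(K)$. Define
$$\Sigma(\phi)=\sum_{j=1}^k\phi(y_j)^2,\qquad I(\phi)=n\int_L^\infty\phi(y(t))^2e^{-t}dt.$$

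For a real polynomial $p$ of degree $d$ and a compact interval $E$, we use the classical inequalities of Markov, Nikolskii and Bernstein–Walsh:
$$\sup_E|p'|\le\frac{2d^2}{|E|}\sup_E|p|,\qquad\sup_Ep^2\le\frac{(d+1)^2}{|E|}\int_Ep^2,$$
$$|p(z)|\le\exp\Bigl(2d\sqrt{\operatorname{dist}(z,E)/|E|}\Bigr)\sup_E|p|\qquad(z\in\mathbb C).\tag{7}$$

**Lemma 4.** *Let $\phi=\sum a_iy^i$ satisfy $\|\phi\|\le1$, and put $S=n^{-2}+\sup_J|\phi|$.*

*(a) We have $\sup_J|\phi'|\le CN^2S$ and $|\Sigma(\phi)-I(\phi)|\le CN^2S^2$.*

*(b) If also $\Sigma(\phi)\le1$, then $S\le n^{-1/2}e^{CK}$, and $|a_i|\le n^{-1/8}$ for $i\le cN$.*

**Proof.** Let $p$ be the Taylor polynomial of $\phi$ of degree $d=\lceil C_0N\rceil$. For $C_0$ large, $|\phi-p|+|\phi'-p'|\le n^{-2}$ on $J$. Markov's inequality then gives the first bound. Since $I(\phi)=\int_0^k\phi(y(\log(n/x)))^2dx$, the difference $|\Sigma(\phi)-I(\phi)|$ is at most the total variation of $\phi^2$ on $[0,\gamma]$. This proves (a).

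Next, $\int_{J_0}\phi^2\le Ce^KI(\phi)/n$. Apply Nikolskii's inequality and (7) to $p$ on $J_0$. As $d\sqrt\nu\le CK$, we obtain
$$S^2\le e^{CK}\,\frac{I(\phi)+1}n\le e^{CK}\,\frac{2+CN^2S^2}n.$$
Because $e^{CK}N^2/n\to0$, the bound on $S$ follows. By (7) on $J$, we then have $|p|\le n^{-1/4}$ on a circle $|z|=\zeta$ of small fixed radius. Cauchy's inequality gives $|a_i|\le n^{-1/4}\zeta^{-i}$ for $i\le d$, which completes (b). ∎

Equip $\mathbb H$ with the inner product $\langle\phi,\chi\rangle_n=\sum_j\phi(y_j)\chi(y_j)+\langle\phi,\chi\rangle$. By the Riesz theorem, there are $\Omega>0$ and $\phi_*\in\mathbb H$ such that
$$\phi(0)=\Omega\langle\phi_*,\phi\rangle_n\quad(\phi\in\mathbb H),\qquad\Sigma(\phi_*)+\|\phi_*\|^2=1.\tag{8}$$
The normal equations $\langle\widehat\phi,\chi\rangle_n=\sum_jZ_j\chi(y_j)$ show that $w_j=\Omega\phi_*(y_j)$. Taking $\phi(y)=1/(1-y_iy)$ in (8) gives the matrix formula of Section 3.2. Also $\phi_*(0)=\Omega$, and by the Cauchy–Schwarz inequality
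$$\phi(0)=\Omega\quad\Longrightarrow\quad\Sigma(\phi)+\|\phi\|^2\ge1.\tag{9}$$

The first assertion of the next lemma is what makes the bias negligible.

**Lemma 5.** *We have $\|\phi_*\|\to0$, $\sum_jy_j\phi_*(y_j)^2\to0$ and $\log(\sqrt n\,\Omega)\asymp K$. Moreover, $\sigma_n\sim\Omega$ and $\max|w_j|=o(\sigma_n)$.*

**Proof.** Lemma 4(b) applies to $\phi_*$. In particular, $\Omega\le\sup_J|\phi_*|\le n^{-1/2}e^{CK}$.

Put $\eta=(NK)^{-1/2}$, so that $\eta N\to\infty$ and $\eta K\to0$. Consider the dilation $\phi_\eta(y)=\phi_*(e^{-\beta\eta}y)$. The bound on the first coefficients gives
$$\|\phi_\eta\|^2\le(cN+1)n^{-1/4}+e^{-2c\beta\eta N}\to0.$$
Substitute $s=e^\eta t$ and split the integral at $C_1K$, with $C_1>4C$. This yields
$$I(\phi_\eta)\le n\int_L^\infty\phi_*(y(s))^2e^{-(1-\eta)s}ds\le e^{\eta C_1K}I(\phi_*)+2e^{2CK-C_1K/2}.$$
By Lemma 4(a), $\Sigma-I\to0$ for both $\phi_*$ and $\phi_\eta$. Hence $\Sigma(\phi_\eta)\le\Sigma(\phi_*)+o(1)$. Since $\phi_\eta(0)=\Omega$, (9) gives $\Sigma(\phi_*)\ge1-o(1)$. Therefore $\|\phi_*\|\to0$, $\sigma_n\sim\Omega$ and $\max|w_j|=o(\sigma_n)$.

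Applying (9) to $(1-y)\phi_*(y)$ gives
$$1\le\Sigma(\phi_*)-\sum_jy_j\phi_*(y_j)^2+4\|\phi_*\|^2,$$
which proves the second assertion.

It remains to bound $\Omega$ from below. Let $p$ be the Chebyshev polynomial of $J_0$ of degree $d=\lfloor c_0N\rfloor$, with $\sup_{J_0}|p|=1$. Then $|p(0)|\ge\frac12e^{2d\sqrt\nu}$. At most $ne^{-K}$ of the $y_j$ lie outside $J_0$, and at these points $|p|\le e^{3c_0K}$ by (7). On the unit circle, (7) gives $|p|\le e^{Cd}$. For small $c_0$ we thus have $\Sigma(p)+\|p\|^2\le3n$. By (8), $\Omega\ge|p(0)|/\sqrt{3n}\ge n^{-1/2}e^{cK}$. ∎

### 5.2 Proof of Theorem 1

Since $v_n=(\log k)/(LN)$, both $N^2v_n$ and $L^2v_n$ tend to infinity. Comparison with an integral, and splitting at $j=\sqrt n$, give respectively
$$\sum_{j\le k}\frac1{jt_j^2}\sim v_n,\qquad\sum_{j\le k}\frac1{j^2t_j^p}=O(N^{-p})\quad(p>0).\tag{10}$$

Chebyshev's inequality gives $\mathbb P(T_{k+1}<\kappa)=O(1/n)$, and $H^{-1}$ is one-to-one on $[\kappa,\infty)$. By (6), $\mathrm{TV}_n$ is within $O(1/n)$ of the distance between the laws of
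$$(T_{k+1},G_k(f_k),\dots,G_1(f_1))\quad\text{and}\quad(T_{k+1},f_k,\dots,f_1).$$
In the first vector, the coordinates preceding $G_j(f_j)$ determine $T_{j+1}$, and hence the increasing bijection $G_j$ of $[0,\infty)$. The conditional density of $G_j(f_j)$ at $G_j(x)$ is $e^{-x-\delta_j(x)}$. Therefore
$$\mathrm{TV}_n=\mathbb E(1-e^{-\lambda})_++O(1/n),\qquad\lambda=\sum_{j\le k}\lambda_j,\qquad\lambda_j=G_j(f_j)-f_j-\delta_j(f_j).$$

Let $\mathbb E_j$ denote expectation given $(f_i)_{i>j}$. By Fubini's theorem, $\mathbb E_jG_j(f_j)=\mathbb E_je^{\delta_j(f_j)}$. Thus
$$\mathbb E_j\lambda_j=\mathbb E_j\bigl[e^{\delta_j(f_j)}-1-\delta_j(f_j)\bigr],$$
which has $L^1$ norm $O(1/(jt_j^2))$ by Lemma 1. The variable
$$r_j=\lambda_j-\delta_j(0)(f_j-1)=\int_0^{f_j}\bigl(e^{\delta_j(x)}-1-\delta_j(0)\bigr)dx-\bigl(\delta_j(f_j)-\delta_j(0)\bigr)$$
has the same conditional mean, and $\|r_j\|_2\le C/(jt_j)$. The differences $r_j-\mathbb E_jr_j$ are orthogonal, so
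$$\mathbb E\Bigl|\sum_jr_j\Bigr|\le C(v_n+1/N)=o(\sqrt{v_n}).$$
The sum $\sum_j\delta_j(0)(f_j-1)$ has second moment $O(v_n)$. As $x\mapsto(1-e^{-x})_+$ is 1-Lipschitz, the first assertion follows.

Now suppose $th'(t)\to0$, so that $t\psi'(t)\to-1$. Put $U_j=\sum_{i>j}(f_i-1)/i$, which equals $T_{j+1}-t_j+O(1/j)$. Use the asymptotics of $\psi'$ on $\{\Delta_j\le\sqrt L\}$, and Lemma 1 with (4) on the complement. Uniformly in $j$,
$$\|\delta_j(0)+U_j/t_j\|_2\le\frac{o(1)}{\sqrt j\,t_j}+\frac C{jt_j}.$$
Hence $\mathbb E|\lambda-\mathcal M_n|=o(\sqrt{v_n})$, where $\mathcal M_n=-\sum_{j\le k}U_j(f_j-1)/t_j$.

Read in decreasing order of $j$, this sum is a martingale with conditional variance $V_n=\sum_jU_j^2/t_j^2$. Since $\mathbb EU_j^2=1/j+O(j^{-2}+n^{-1})$, we have $\mathbb EV_n\sim v_n$. For $i\le j$, independence gives $\operatorname{Cov}(U_i^2,U_j^2)=\operatorname{Var}(U_j^2)\le C/j^2$. Therefore
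$$\operatorname{Var}V_n\le C\sum_{j\le k}\frac1{jt_j^4}\le\frac{Cv_n}{L^2}=o(v_n^2).$$
By (10), the fourth moments of the increments sum to $O(N^{-4})=o(v_n^2)$. The martingale central limit theorem gives $\mathcal M_n/\sqrt{v_n}\xrightarrow{d}\mathcal N(0,1)$, with bounded second moments. By uniform integrability, $\mathrm{TV}_n/\sqrt{v_n}\to\int x_+\,d\mathcal N(0,1)=(2\pi)^{-1/2}$. ∎

### 5.3 Proof of Theorem 2

We have $\sum w_j=1$, and by Lemma 3(a) the weights satisfy the conditions of Lemma 2. This proves the assertion under (V′) with centring $B_n^*$.

Under (V) alone, put $R=\log\ell$ and write
$$Z_j=\theta Z_j^0+jt_j\bigl(R(T_j)-R(T_{j+1})\bigr),\qquad Z_j^0=jt_j\log(T_j/T_{j+1}).$$
The $Z_j^0$ come from the standard exponential distribution, for which $h=1$. So $\theta\sqrt kL^{-m}(\sum_jw_jZ_j^0-1)$ has the required limit.

Let $d_j=jt_jw_j$ and $d_0=d_{k+1}=0$. Summation by parts gives
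$$\widehat\theta_n^P-\theta\sum_jw_jZ_j^0-B_n=\sum_{j=1}^{k+1}(d_j-d_{j-1})\bigl(R(T_j)-R(t_j)\bigr).\tag{11}$$
Differentiating $x\log(n/x)W_n(\log(k/x))$ and using Lemma 3(a), we get
$$|d_j-d_{j-1}|\le CL^{m+1}k^{-1}(1+u_j)^{m+2}\quad(j\le k),\qquad|d_k|\le CL^{m+1}.$$
Hence $\sum_{j\le k+1}|d_j-d_{j-1}|j^{-1/2}\le CL^{m+1}/\sqrt k$. With probability tending to one, $T_{k+1}\ge L/2$. On $[L/2,\infty)$, the function $R$ has Lipschitz constant $o(1/L)$. By (4), the sum (11) is $o_{\mathbb P}(L^m/\sqrt k)$. ∎

### 5.4 Proofs of Corollaries 1–3

In Corollary 1, $D\varepsilon/\varepsilon\to\rho$. Thus (V′) holds for large $\kappa$, and $|\varepsilon|$ is regularly varying with index $\rho$. By Potter's bounds, Lemma 3(b) applies to $\chi_n(x)=\varepsilon(Lx)/b(L)$ and $\chi(x)=x^\rho$. It gives $B_n^*/b(L)\to P(\rho)$.

In Corollary 2, (V′) holds. Moreover, $\varepsilon(st)\sim b(t)/s$ uniformly in $s\in[1,A]$, which gives $(R_\ell(b,-1))$ by integration. Lemma 3(b) shows that $\sum_jw_jb(t_j)\to0$. Since $W(u)=u-1$, Lemma 3(a) yields
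$$B_n^*=\operatorname{Im}\Bigl(e^{\mathrm i(L+\varphi)}\int_0^\infty(u-1)e^{(\mathrm i-1)u}du\Bigr)+o(1)=-\tfrac12\sin(L+\varphi)+o(1).$$

For Corollary 3, use expansion (15) of the Appendix with $r=m+q+1$. The terms with $i\le q$ are combinations of the non-constant regressors and contribute nothing to $B_n^*$. With $t=Lx$, each later term is a combination of fixed functions $x^{-i}\log^px$ with coefficients $O(L^{-i}\log^iL)$. By Lemma 3(b), it contributes $o(L^{-q})$. The remainder contributes $O(L^{m-r})$ by Lemma 3(a). Thus $B_n^*=o(L^{-q})$, while $\sqrt kL^{-m}\sim N^q$ and $L\sim N$.

In each case, Theorem 2 concludes the proof. ∎

### 5.5 Proof of Theorem 3

In case (i), $\gamma=2^{-\beta}$. In case (ii), $0<L-\kappa=O(n^{-2/5})$ and $\gamma\to(\tau/\kappa)^\beta$, and Chebyshev's inequality gives $\mathbb P(T_{k+1}<\kappa)\le n^{-1/5}$. In both cases (V′) holds and Lemma 5 applies, which gives the bounds on $\sigma_n$.

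For fixed $A$, the $y_j$ with $t_j\le A$ are bounded away from zero. Lemma 5 therefore also verifies the conditions of Lemma 2.

Finally, $h(t_j)=\phi(y_j)$ for some $\phi$ with $\phi(0)=\theta$ and $\|\phi\|=O(1)$. In case (i), take $\phi(y)=\theta+\sum_lc_l\tau^{-l\beta}y^l$. By (8) and Lemma 5,
$$\Bigl|\sum_jw_j\phi(y_j)-\phi(0)\Bigr|=\Omega\,|\langle\phi_*,\phi\rangle|\le o(\sigma_n)\|\phi\|.\tag{12}$$
Lemma 2 now gives (3), uniformly over $\mathcal F$ in case (ii). ∎

### 5.6 Proof of Theorem 4

The upper bound follows from Theorem 3(ii). For the lower bound, we perturb the exponential distribution in the direction $\phi_*$. For $t\ge\kappa$, put
$$\Phi(t)=\phi_*(y(t)),\qquad\Psi(t)=\int_\kappa^t\Phi(s)\frac{ds}s,$$
and set both functions to zero for $t<\kappa$.

Since $L-\kappa=O(n^{-2/5})$, we have $y(\kappa)\in J$. Lemma 4 then gives $|\Phi|+|\Phi'|\le n^{-2/5}$ on $[\kappa,\infty)$, so $n\int_\kappa^L\Phi^2\to0$. By Lemmas 4(a) and 5, $I(\phi_*)\to1$ and $I(y\phi_*)\to0$. It follows that
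$$n\int\Phi^2e^{-t}dt\to1,\qquad n\int\Phi^2t^{-2}e^{-t}dt\to0.$$
Integration by parts and the Cauchy–Schwarz inequality give $\int\Psi^2e^{-t}dt\le4\int\Psi'^2e^{-t}dt=o(1/n)$.

For fixed $u\in\mathbb R$, define $F_u$ by $H_u^{-1}(t)=te^{u\Psi(t)}$. Its function $h$ is $1+u\Phi$. Since $\|\phi_*\|\to0$ and $M>1$, we have $F_u\in\mathcal F$ for large $n$, with coefficient $\theta_u=1+u\Omega$.

Let $\zeta(t)=t\Psi(t)$ and $\xi=\zeta-\zeta'=(t-1)\Psi-\Phi$. Integration by parts gives
$$\int\xi\,dF_0=0,\qquad n\int\xi^2dF_0=n\int(\Psi+\Phi)^2dF_0\to1.$$
Also $n\int|\xi|^3dF_0=O(n^{-1/5})$. Under $F_0$, we therefore have $\sum_i\xi(X_i)\xrightarrow{d}\mathcal N(0,1)$, while $\sum_i\xi(X_i)^2\to1$ and $\max_i|\xi(X_i)|\to0$ in probability.

The density $p_u=dF_u/dF_0$ satisfies, at $x=H_u^{-1}(t)$,
$$\log p_u(x)=t(e^{u\Psi(t)}-1)-u\Psi(t)-\log(1+u\Phi(t)).$$
For $t\le2N$, the bounds on $\Phi$ and $\Phi'$ give $x-t=O(n^{-2/5}N^2)$ and
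$$2\bigl(\sqrt{p_u(x)}-1\bigr)=u\xi(x)+O(n^{-4/5}N^4).$$
The remaining region has mass $O(n^{-2})$ under $F_0$ and $F_u$, and contributes $o(1/n)$ to $\int\xi^2dF_0$. Hence $Y_i=2(\sqrt{p_u(X_i)}-1)$ satisfies $n\,\mathbb E(Y_1-u\xi(X_1))^2\to0$ under $F_0$. Using $\mathbb EY_1=-\mathbb EY_1^2/4$ and expanding the logarithm, we obtain
$$\sum_i\log p_u(X_i)=\sum_iY_i-\tfrac14\sum_iY_i^2+o_{\mathbb P}(1)=u\sum_i\xi(X_i)-\frac{u^2}2+o_{\mathbb P}(1).$$

This is local asymptotic normality with unit information. The Hájek–Le Cam theorem [17, Theorem 3.11.5] states that any estimators $\widetilde u_n$ then satisfy
$$\sup_{U\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{u\in U}\ \mathbb E_{F_u}\mathcal L(\widetilde u_n-u)\ge\int\mathcal L\,d\mathcal N(0,1).$$
Apply it to $\widetilde u_n=(\widetilde\theta_n-1)/\Omega$. The result follows because $\Omega/(\theta_u\sigma_n)\to1$ and $\sup_x|\mathcal L(ax)-\mathcal L(x)|\to0$ as $a\to1$. ∎

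### 5.7 Proof of Theorem 5

Condition $(A_\beta)$ implies $(A_{\beta/q})$ for every integer $q\ge1$, so we may assume $\beta\in[\beta_0,2\beta_0]$. We first show that $h$ is very close to a power series in $t^{-\widetilde\beta}$. The function
$$r(s)=g(e^{s+1})-g(e^s)=\theta+\sum_{l\ge1}c_l\,\frac{1-e^{-l\beta}}{l\beta}\,e^{-l\beta s}$$
extends to a bounded analytic function on a right half-plane. For large $n$, it is one of the competitors in the definition of $\widetilde\beta$.

The variables $e^{-T_j}$ are uniform order statistics, so $\max_j|e^{-T_j}-j/n|=O_{\mathbb P}(n^{-1/2})$. The definition of $\widetilde\beta$ involves only levels $t\in[N^{1/4},e\sqrt N]$, and $g$ is Lipschitz near infinity. With probability tending to one, we therefore have $|\widehat r-r|\le n^{-1/2}e^{3\sqrt N}$ on $[2s_0,4s_0]$. On this event there is $\widetilde\phi$ with $\|\widetilde\phi\|\le N$ such that
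$$\Delta(s)=r(s)-\widetilde\phi\bigl(e^{-\widetilde\beta(s-s_0)}\bigr)$$
is bounded by $3n^{-1/2}e^{3\sqrt N}$ on $[2s_0,4s_0]$.

The function $\Delta$ is analytic and $O(N)$ on the disc $|s-3s_0|\le s_0$. In the upper half-disc, the semicircle has harmonic measure $O(1/s_0)$ at points within a fixed distance of the centre. At such points, the two-constants theorem gives
$$|\Delta(s)|\le e_n:=n^{-1/2}\exp(CN/\log N).$$
The fitted function has period $2\pi\mathrm i/\widetilde\beta$. Hence
$$|r(s+2\pi\mathrm i/\widetilde\beta)-r(s)|\le2e_n\qquad(s=3s_0+\mathrm iv,\ 0\le v\le2\pi/\beta).$$
Let $m_l=\lfloor l\beta/\widetilde\beta+1/2\rfloor$. Take Fourier coefficients in $v$ and use $|e^{2\pi\mathrm ix}-1|\ge4\operatorname{dist}(x,\mathbb Z)$. This gives
$$|c_l|\,|l\beta-m_l\widetilde\beta|\le C\,l\,N^{3l\beta/8}e_n\qquad(l\ge1).\tag{13}$$

Since $l\beta/\widetilde\beta\ge1/2$, we have $m_l\ge1$ and $m_l\widetilde\beta\ge2l\beta/3$. The function $\bar h(t)=\theta+\sum_lc_lt^{-m_l\widetilde\beta}$ therefore has the form $\phi((\tau/t)^{\widetilde\beta})$, with $\phi(0)=\theta$ and $\|\phi\|=O(1)$. By (13) and $L\ge N/\log N$,
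$$\sup_{L\le t\le N}|h(t)-\bar h(t)|\le Ce_n\log N\sum_{l\ge1}l\,\bigl(N^{3/8}L^{-2/3}\bigr)^{l\beta}\le e_n.\tag{14}$$
Now $\sqrt k\,e_n=\exp(-L/2+CN/\log N)\to0$. As (12) is uniform in the exponent, (12), (14) and $\sum|w_j|\le\sqrt k\,\sigma_n$ give
$$\sum_jw_jh(t_j)-\theta=o_{\mathbb P}(\sigma_n).$$

By (5), (6) and Lemma 1, $\sum_j(Z_j-h(t_j)f_j)^2=O_{\mathbb P}(1/L)$. The Cauchy–Schwarz inequality then yields
$$\widehat\theta_n^*-\theta=\sum_jw_jh(t_j)(f_j-1)+o_{\mathbb P}(\sigma_n).$$
Finally, $L>e\sqrt N$, so $\widetilde\beta$ depends only on $(T_j)_{j>k}$ and is independent of $f_1,\dots,f_k$. Lemma 5 holds uniformly over $[\beta_0,2\beta_0]$. It gives $\sigma_n=n^{-1/2+o(1)}$ and, conditionally on $\widetilde\beta$, Lindeberg's condition. This proves (3). ∎

## Appendix

The following distributions satisfy $(A_\beta)$. In the last row, this follows by inverting $H(x)^{-1/q}$ as an analytic function of $1/x$.

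| Distribution | $H^{-1}(t)$ | Exponent |
|---|---|---|
| Weibull | $\lambda t^\theta$ | any |
| Left-truncated Weibull | $\lambda(t+a)^\theta$ | $1$ |
| Shifted Weibull | $a+\lambda t^\theta$ | $\theta$ |
| $\mathcal D(\alpha,\beta)$ of [7] | $t^{1/\alpha}(1+t^{-\beta})$ | $\beta$ |
| $H$ a polynomial of degree $q$ | $t^{1/q}\times$ a series in $t^{-1/q}$ | $1/q$ |

For the Gamma distribution with shape $\alpha$ and unit scale, let $\mu=(1-F)/F'$. Repeated integration by parts gives an asymptotic power series $\mu(x)\sim1+(\alpha-1)/x+\cdots$. The quantile $x=H^{-1}(t)$ solves
$$x=t+(\alpha-1)\log x+\log\mu(x)-\log\Gamma(\alpha).$$
By iteration, $x/t$ has an asymptotic power series in $1/t$ and $(\log t)/t$. The same holds for $h(t)=t\mu(x)/x$. Thus there are polynomials $p_i$ of degree at most $i$ such that, for every $r$,
$$\varepsilon(t)=\sum_{i=1}^rt^{-i}p_i(\log t)+O(t^{-r}).\tag{15}$$
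Moreover, $\mu'(x)=-1+\mu(x)(1-(\alpha-1)/x)=O(x^{-2})$. Hence $th'/h=1-h+t\mu'(x)\to0$, and (V′) holds.

A change of scale leaves $h$ unchanged, and taking a square root divides it by two. Since the square of a centred Gaussian variable is Gamma distributed, the same conclusions hold for the centred absolute Gaussian distribution.
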